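# Too busy to check: the price of trusting an announced reward in online allocation of time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the time allocation problem of Boursier, Garrec, Perchet and Scarsini (2021), an agent accepts or declines tasks that arrive at rate $\lambda$. With $K$ types of tasks, her regret is of order $\sqrt T$ if she knows the reward function and $\sqrt{KT}$ if she must learn it. We ask whether one policy can have both guarantees when a reward function is announced but may be wrong. Suppose the regret must be at most $B\ge\sqrt T$ when the announcement is right. We show that the best worst-case regret is then, up to logarithmic factors and truncation at $T$,
$$\max\left\{\sqrt{KT},\ \ \frac{T\min(K,\lambda)}{B},\ \ \min\left(\frac{TK^{2/3}}{B},\Big(\frac{\lambda^2K^2T^3}{B}\Big)^{1/5}\right)\right\}.$$
In particular, the two rates are compatible exactly up to $\lambda\approx K^{1/4}$. The third term has no counterpart in the regret frontier of multi-armed bandits. It appears because a busy agent cannot afford to wait for the tasks she needs to check. We also determine the frontier for Hölder rewards.

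## 1 Introduction

**Motivation.** A courier sees a fare before taking a job, and a consultant works from a rate card. These figures may differ from the net reward, which depends on costs that appear only once the work is done. An agent who trusts the figures only has to learn the value of her time. An agent who distrusts them must also try tasks that look unprofitable.

Boursier et al. (2021) treat the two cases with different algorithms. They obtain regret $O(\sqrt T)$ for a known reward. For an unknown reward they obtain $\tilde O(\sqrt{KT})$ with $K$ possible durations, and $\tilde O(T^{(\beta+1)/(2\beta+1)})$ under $\beta$-Hölder regularity. None of these exponents can be lowered on its own. The natural remaining improvement is a single policy that enjoys the first rate when the figures are right and the second when they are wrong.

Checking the figures has two costs. The agent must accept tasks that she believes to be bad. She must also be free when those tasks arrive, which means declining tasks that she believes to be good. The second cost makes the answer depend on the load.

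**Organization and main contributions.** Section 2 gives the model, and Section 3 a subroutine that finds the value of time at any load. Section 4 contains the lower bound. It holds for every continuous announcement whose reward per unit of time takes two distinct positive values, once $\lambda$ exceeds a constant. Section 5 gives a matching algorithm. Section 6 derives the consequences for finite supports, Hölder rewards and monotone profitability. The proofs are in the Appendix.

The table shows the two ends of the frontier, divided by $\sqrt T$ and up to logarithms.

| Load $\lambda$ | $[1,K^{1/4}]$ | $[K^{1/4},K^{1/3}]$ | $[K^{1/3},K^{2/3}]$ | $[K^{2/3},K]$ | $[K,\infty)$ |
|---|---|---|---|---|---|
| Regret if wrong, given $\sqrt T$ if right | $\sqrt K$ | $(\lambda K)^{2/5}$ | $(\lambda K)^{2/5}$ | $\lambda$ | $K$ |
| Regret if right, given $\sqrt{KT}$ if wrong | $1$ | $\lambda^2/\sqrt K$ | $K^{1/6}$ | $\lambda/\sqrt K$ | $\sqrt K$ |

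**Related work.** Neely (2021) finds the optimal rates for renewal optimization with known rewards, and Xu et al. (2024) study it with bandit feedback. Neither considers an announcement that may be false. Our requirement is the consistency–robustness requirement of algorithms with predictions (Lykouris and Vassilvitskii, 2018).

The closest frontiers concern bandits in which every arm is always available. Lattimore (2015) shows that regret $B$ against a favoured arm forces regret $TK/B$ against another. Locatelli and Carpentier (2018) and Hadiji (2019) establish the Hölder analogue $TB^{-\beta/(\beta+1)}$. Our frontiers reduce to these expressions as $\lambda\to\infty$, and our second term uses their method. For trade-offs in contextual bandits, see Marinov and Zimmert (2021) and Gur et al. (2022). There, the number of contexts observed does not depend on the actions.

The third term is related to the detection of sparse mixtures (Ingster and Suslina, 2003). Jamieson et al. (2016) consider coins of which a fraction $q$ is biased. They show that flipping each coin a fixed, small number of times requires of order $q^{-2}$ coins, whereas adaptive procedures need only $q^{-1}$. We show that in time allocation the regret constraint imposes the quadratic cost on *every* policy.

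Our algorithm tests a model and switches when the test fails, as in Ghosh et al. (2017). The idea of using a quadratic statistic to refute a model faster than one can learn its replacement is borrowed from Foster et al. (2019).

## 2 Model and benchmark

### 2.1 The problem: allocation of time with an announced reward

We use the model of Boursier et al. (2021). While on hold, the agent waits an exponential time $S_n$ of known rate $\lambda$. She is then offered a task whose duration $X_n$ has unknown law $F$, and she chooses $a_n\in\{0,1\}$. If $a_n=1$, she is busy for time $X_n$, sees no proposal in the meantime, and observes $Y_n=r(X_n)+\xi_n$. All the variables $S_n,X_n,\xi_n$ are independent. Policies may be randomized and may use elapsed times.

Throughout, durations lie in $[1,2]$, reward functions take values in $[-1,1]$, the noise is standard Gaussian, $\lambda\ge1$, and the horizon $T\ge3$ is an integer. Thus $\lambda$ measures the load: up to a factor of two, it is the number of proposals missed during one task.

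The agent is given an *announcement* $r_0$. We write $h=r-r_0$ for its error and call $Y_n-r_0(X_n)$ a *residual*.

### 2.2 The benchmark: the profitability threshold

For a reward function $f$, let $c_f\in[0,1]$ be the root of the decreasing function
$$\Phi_f(c)=\lambda\,\mathbb E\big[(f(X)-cX)_+\big]-c,$$
and let $g_f(x)=f(x)-c_fx$. We abbreviate $c^*=c_r$, $c_0=c_{r_0}$ and $g_0=g_{r_0}$. Put $\mathcal T_n=\sum_{i\le n}(S_i+a_iX_i)$ and $\theta=\min\{n:\mathcal T_n>T\}$. As in Boursier et al. (2021), the regret is
$$R(F,r)=c^*T-\mathbb E\sum_{n\le\theta}a_nr(X_n).$$

**Lemma 2.1.** *For every policy, every true reward function and every $f:[1,2]\to[-1,1]$,*
$$c_fT-\mathbb E\sum_{n\le\theta}a_nf(X_n)\ \ge\ \mathbb E\sum_{n\le\theta}\big[g_f(X_n)_+-a_ng_f(X_n)\big]-3\ \ge\ -3 .$$

### 2.3 One policy, two regrets

We look for the smallest worst-case $R(F,r)$ among policies with $R(F,r_0)\le B$. For $1\le K\le T$ and $B\ge\sqrt T$, define $\rho=\max\{\rho_1,\rho_2,\rho_3\}$, where
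$$\rho_1=\sqrt{KT},\qquad \rho_2=\frac{T\min(K,\lambda)}B,\qquad \rho_3=\min\left\{\frac{TK^{2/3}}B,\Big(\frac{\lambda^2K^2T^3}{B}\Big)^{1/5}\right\}.$$
Multiplying $B$ or $K$ by a factor $A\ge1$ changes $\rho$ by at most a factor $A$.

## 3 Warm up: finding the threshold at any load

Our algorithms are cut at the first instant $T'\ge T$ at which the agent is on hold, and decline everything afterwards. Thus $T'\le T+2$, and at most $T$ tasks are accepted.

For an interval $I$ that starts and ends with the agent on hold, define the *deficit*
$$\operatorname{Def}_I(c,f)=c\,|I|-\sum_{n\text{ accepted in }I}f(X_n).$$
Then $R(F,r)\le\mathbb E\operatorname{Def}_{[0,T']}(c^*,r)$. We use the same notation when $f(X_n)$ is replaced by an estimate $\tilde f_n$ available at the time of the proposal.

Indexed by cumulative idle time, the proposals form a marked Poisson process $(s_n,X_n)$ that does not depend on the policy. Set
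$$\ell=5000\ln T,\qquad b_0=6\ell\sqrt T,\qquad M_f(s)=\sum_{s_n\le s}g_f(X_n)_+-c_fs .$$
The process $M_f$ is a martingale, and with high probability
$$\sup_{s\le T}|M_f(s)|\le\ell\sqrt T. \tag{3.1}$$

The following search tries a price for time and lowers it if the agent fails to earn that price. It is in the spirit of the posted-price search of Kleinberg and Leighton (2003).

> **Algorithm 1: Search$(t,b)$**, which updates a stored number $U$.
> 1. Set $c=U-b/t$ and start a *trial*.
> 2. Accept proposal $n$ if and only if $\tilde f_n>cX_n$.
> 3. Once the agent is on hold and the trial has lasted at least $t$, return (*success*).
> 4. If the deficit $\operatorname{Def}(c,\tilde f)$ of the trial reaches $b$ first, set $U=c$ and go to step 1 (*failure*).

**Proposition 3.1.** *Let $b\ge b_0$. Start from $U=1$ and call Search$(t,b)$ for $t=1,2,4,\dots$, with arbitrary play between the calls. Assume (3.1). Assume also that $\tilde f_n\ge f(X_n)$ during the calls, and that $\sum(\tilde f_n-f(X_n))\le b/2$ over the tasks they accept.*

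*Then each call, even if interrupted, lasts at most $18t$ and has $\operatorname{Def}(c_f,f)\le30b$. After a completed call, $U-3b/t\le c_f\le U$.*

No bound here involves $\lambda$. With $\tilde f_n=r_0(X_n)$, the search has regret $\tilde O(\sqrt T)$ when $r=r_0$. With upper confidence bounds, it has regret $\tilde O(\sqrt{KT})$ on $K$ durations. The dependence of $\rho$ on $\lambda$ therefore comes entirely from asking for both guarantees.

## 4 Lower bounds

**Definition 4.1.** An announcement $r_0$ is *nondegenerate* if it is continuous, $\sup|r_0|<1$, and $r_0(x)/x$ takes two distinct positive values.

A flat fee is nondegenerate. So is the following announcement, whose profitability $r_0(x)/x$ is non-decreasing:
$$r_0(x)=\frac x{16}+\frac12\Big(x-\frac32\Big)_+ . \tag{4.1}$$

**Theorem 4.2.** *Let $r_0$ be nondegenerate. There are $\lambda_0\ge1$ and $\kappa>0$, depending only on $r_0$, with the following property. For all $\lambda\ge\lambda_0$, $1\le K\le T$, $B\ge\sqrt T$ and $0<\varepsilon\le1/\ln T$, there is a law $F$ supported on at most $K+2$ points such that every policy with $R(F,r_0)\le B$, even one that knows $F$, has*
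$$R(F,r)\ge\kappa\min\{\rho,\varepsilon T\}-4$$
*for some $r$ with $|r-r_0|\le\varepsilon$. For (4.1), one can take $\lambda_0=1$ and $r-r_0$ Lipschitz with constant $4K\varepsilon$.*

The instance has three kinds of tasks:

- A *good* task sets the value of time.
- Up to $K$ *suspects* are announced as unprofitable by about $\delta$.
- A very frequent *filler* is profitable by about $\delta/\lambda$.

Under the announcement, the agent can afford about $B/\delta$ suspects. The filler limits her idle time to about $T/\lambda+B/\delta$.

To obtain $\rho_3$, we make each suspect so rare that she sees it fewer than $\delta^{-2}$ times. We then move the rewards of a random fraction $q$ of the suspects up or down by order $\delta$. However she selects her samples, each one carries information of order only $q^2\delta^2$. Yet the improved suspects together arrive often enough to fill a constant fraction of her day, if she waited for them.

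## 5 Bandit feedback: auditing the announcement

The agent is given $K$ disjoint *bins* that cover the support of $F$, and a number $\varepsilon\ge0$ such that
$$|h(x)-h(x')|\le\varepsilon\quad\text{whenever $x,x'$ are in the same bin.} \tag{5.1}$$
We may assume $B\le\sqrt{KT}$, since reducing a larger $B$ to $\sqrt{KT}$ leaves $\rho$ unchanged. Set
$$Q=\ell^4\rho+2\varepsilon T,\qquad b_1=6\ell\sqrt{KT}+4\varepsilon T.$$

The algorithm works in epochs $t=1,2,4,\dots$. Each epoch computes an estimate $\hat c$ of $c_0$ and then runs *audits*. An audit has a price $c\ge\hat c$ and a level $\Delta$. It uses
$$D=\min\{K,\lceil B\Delta\rceil\},\qquad m=\lceil64\ell/\Delta^2\rceil .$$
A task is *routine* if $r_0(x)>cx$, and *eligible* if $r_0(x)\ge\hat cx-2\Delta$. The audit follows four rules.

- **Watched bins.** Each bin is put on a random list independently with probability $D/K$. These bins are watched. The first $D$ distinct bins proposed during the audit are also watched, from their first proposal on.
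- **Decisions.** An eligible task is accepted, and its residual recorded, if its bin is watched and has fewer than $m$ records in this audit. Routine tasks are always accepted. All other tasks are declined.
- **Stopping.** Let $\tau$ be the time spent idle or on routine tasks during the audit. The audit stops once the agent is on hold and either $\tau\ge t$ or the *routine deficit* $\hat c\tau-\sum_{\rm routine}r_0(X_n)$ has reached $3\ell B$.
- **Test.** For each of the $d$ bins with $n_j\ge1$ records, let $Z_j$ be the sum of its records divided by $\sqrt{n_j}$. The audit raises an *alarm* if
$$\max_jZ_j^2>2\ell\qquad\text{or}\qquad\sum_jZ_j^2>d+2\sqrt{d\ell}+2\ell. \tag{5.2}$$

After an alarm, the agent discards her data and uses optimistic estimates. If the bin of $X_n$ has $k\ge1$ new residuals, with mean $\bar h$, then
$$\tilde f_n=r_0(X_n)+\bar h+\varepsilon+\sqrt{2\ell/k}. \tag{5.3}$$
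If the bin has none, $\tilde f_n=1$.

**Theorem 5.1.** *There is a universal constant $\kappa'$ such that, for all $r_0$, $F$, $\lambda\ge1$, $1\le K\le T$ and $B\ge\sqrt T$, Algorithm 2 satisfies*
$$R(F,r_0)\le\kappa'B\ln^4T,\qquad\text{and}\qquad R(F,r)\le\kappa'(\rho+\varepsilon T)\ln^5T\ \text{ for every $r$ satisfying (5.1).}$$

> **Algorithm 2: Auditing algorithm**
> 1. Set $U=1$. In epoch $t=1,2,4,\dots$:
>    - Run Search$(t,b_0)$ with $\tilde f_n=r_0(X_n)$. Set $\hat c=U-3b_0/t$ and $\eta=Q/t$.
>    - If $\eta\le1$, run one audit for each $c\in\{\hat c,\hat c+\eta\}$ and each $\Delta\in\{\eta,2\eta,4\eta,\dots\}$ with $\Delta\le2$.
> 2. Leave step 1 at the first alarm. An alarm is also raised if the sum of all observed residuals falls below $-\ell\sqrt T$.
> 3. Reset $U=1$ and run Search$(t,b_1)$ for $t=1,2,4,\dots$ with the estimates (5.3).

**Remark 5.2.** The price $\hat c+\eta$ buys idle time by declining marginal tasks. Each unit of idle time then costs at most $-\Phi_{r_0}(\hat c+\eta)$. If $c^*\ge c_0+2\eta$, unannounced reward must arrive at a rate at least equal to this same quantity. So when waiting is expensive, the errors that matter also show up quickly.

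## 6 Phase transitions

**Finite support.** Take one bin per possible duration and $\varepsilon=0$ in Theorem 5.1, and take $\varepsilon=1/\ln T$ in Theorem 4.2. The frontier is then $\min\{\rho,T\}$, up to logarithmic factors in both regrets. The first row of the table in Section 1 is $\rho$ at $B=\sqrt T$. The second row is the least $B\ge\sqrt T$ for which $\rho=\sqrt{KT}$. The table applies when the regrets involved are polynomially smaller than $T$.

**Hölder rewards.** Let $\beta\in(0,1]$ and
$$\rho_\beta=T\max\left\{T^{-\frac{\beta}{2\beta+1}},\ \min\Big(B^{-\frac\beta{\beta+1}},\frac\lambda B\Big),\ \min\Big(B^{-\frac{3\beta}{3\beta+2}},\Big(\frac{\lambda^2}{BT^2}\Big)^{\frac\beta{5\beta+2}}\Big)\right\}.$$

**Corollary 6.1.** *Let $\lambda\ge1$ and $B\ge\sqrt T$, and consider the instances with $|h(x)-h(x')|\le|x-x'|^\beta$. For every $r_0$, some policy has regret $O(B\ln^4T)$ when $r=r_0$ and $O(\rho_\beta\ln^5T)$ on the whole class. For (4.1), every policy with regret at most $B$ whenever $r=r_0$ has worst-case regret at least $\kappa''\rho_\beta/\ln T-4$, where $\kappa''>0$ is universal.*

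The rates $\sqrt T$ and $T^{(\beta+1)/(2\beta+1)}$ are therefore compatible exactly up to $\lambda\approx T^{1/(8\beta+4)}$. For $\beta=1$ and $B=\sqrt T$, there are four regimes.

| Load $\lambda$ | $[1,T^{1/12}]$ | $[T^{1/12},T^{1/5}]$ | $[T^{1/5},T^{1/4}]$ | $[T^{1/4},\infty)$ |
|---|---|---|---|---|
| Worst-case regret | $T^{2/3}$ | $\lambda^{2/7}T^{9/14}$ | $\lambda\sqrt T$ | $T^{3/4}$ |

**Monotone profitability.** Boursier et al. (2021) also obtain a $\sqrt T$ rate when $r(x)/x$ is non-decreasing. Example (4.1) has this property. Both lower bounds therefore apply, without any announcement, to every policy with regret at most $B$ on all such instances.

## 7 Conclusion

The known-reward and unknown-reward rates of time allocation can be combined at a logarithmic cost up to the load $K^{1/4}$. Beyond it the cost is polynomial, and $\rho$ describes it at every load.

Our upper bound uses the known Gaussian law of the noise and durations of comparable length, and we have not optimized its logarithmic factors. We also leave open whether the lower bound can be matched when the single announcement is replaced by the whole class of monotone profitabilities.

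## References

- L. Birgé. An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics*, IMS, 2001.
- E. Boursier, T. Garrec, V. Perchet and M. Scarsini. Making the most of your day: online learning for optimal allocation of time. *NeurIPS*, 2021.
- D. Foster, A. Krishnamurthy and H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019.
- A. Ghosh, S. R. Chowdhury and A. Gopalan. Misspecified linear bandits. *AAAI*, 2017.
- Y. Gur, A. Momeni and S. Wager. Smoothness-adaptive contextual bandits. *Operations Research*, 2022.
- H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.
- Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- K. Jamieson, D. Haas and B. Recht. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037, 2016.
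- R. Kleinberg and T. Leighton. The value of knowing a demand curve. *FOCS*, 2003.
- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.
- T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. *ICML*, 2018.
- T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- M. Neely. Fast learning for renewal optimization in online task scheduling. *JMLR*, 2021.
- Y. Xu et al. Learning to schedule online tasks with bandit feedback. arXiv:2402.16463, 2024.

## List of symbols

| Symbol | Meaning |
|---|---|
| $r_0,\ r,\ h$ | announced reward, true reward, and $r-r_0$ |
| $c_0,\ c^*$ | thresholds of $r_0$ and $r$ |
| $g_f,\ M_f$ | net gain $f(x)-c_fx$, and the martingale of Section 3 |
| $B,\ \rho$ | regret allowed when $r=r_0$, and the frontier |
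| $\ell,\ Q$ | $5000\ln T$, and $\ell^4\rho+2\varepsilon T$ |
| $\hat c,\ \eta$ | estimate of $c_0$ and precision in epoch $t$ |
| $D,\ m$ | expected length of the random list, and records per bin |

# Appendix

We use two standard tail bounds. Let $Z$ be a sum of independent variables in $[0,v]$, or a compound Poisson variable with jumps in $[0,v]$. Chernoff's method with parameter $\pm1/v$ gives, for $x>0$,
$$\mathbb P(Z\ge2\mathbb EZ+vx)\le e^{-x},\qquad\mathbb P(Z\le\mathbb EZ/2-vx)\le e^{-x}. \tag{T1}$$
Let $V$ be the squared norm of a Gaussian vector in $\mathbb R^d$ with identity covariance, whose mean has squared norm $\zeta$. By Birgé (2001, Lemma 8.1),
$$\mathbb P\big(V\ge d+\zeta+2\sqrt{(d+2\zeta)x}+2x\big)\le e^{-x},\qquad \mathbb P\big(V\le d+\zeta-2\sqrt{(d+2\zeta)x}\big)\le e^{-x}. \tag{T2}$$

## A Proofs of Sections 2 and 3

**Proof of Lemma 2.1.** The index $\theta$ is a stopping time with mean at most $\lambda T+1$, and $\mathbb E g_f(X)_+=c_f/\lambda$. Wald's identity gives $\mathbb E\sum_{n\le\theta}g_f(X_n)_+=c_f\mathbb E\sum_{n\le\theta}S_n$. Hence
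$$c_f\mathbb E\mathcal T_\theta-\mathbb E\sum_{n\le\theta}a_nf(X_n)=\mathbb E\sum_{n\le\theta}\big[g_f(X_n)_+-a_ng_f(X_n)\big].$$
Every term on the right is nonnegative. By memorylessness, $\mathbb E\mathcal T_\theta\le T+1/\lambda+2\le T+3$. Finally $0\le c_f\le1$. ∎

**Proof of Proposition 3.1.** By (3.1), every increment of $M_f$ during the run is at most $b/3$ in absolute value.

After idle time $s$ in a trial, its deficit is $cs-\sum(\tilde f_n-cX_n)_+$, summed over its proposals. If $c\le c_f$, this is at most $c_fs-\sum g_f(X_n)_+\le b/3$. So a failure implies $c>c_f$, and $U\ge c_f$ holds throughout.

The deficit of a trial has no upward jumps as a function of idle time, so it never exceeds $b$. For a complete or interrupted trial $I$, we get
$$-b/3\le\operatorname{Def}_I(c_f,f)\le(c_f-c)|I|+b+b/2 . \tag{A.1}$$
Since $|I|\le t+2\le3t$ and $c_f-c\le b/t$, the right side is at most $5b$. After a success, $|I|\ge t$, so (A.1) gives $c\le c_f+2b/t$. This is $U\le c_f+3b/t$.

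Each call therefore starts with $U\le c_f+6b/t$; for $t=1$ this is trivial. A failure lowers $U$ by $b/t$ and leaves it strictly above $c_f$. So a call has at most six trials. ∎

## B Proofs of Section 4

The first lemma shows that adaptive sampling gains little when the number of samples is capped.

**Lemma B.1.** *Let $\xi_1,\xi_2,\dots$ be standard Gaussians adapted to a filtration, each independent of the past. Let $n\le m$ be a stopping time, where $m\ge1$ and $m\Delta^2\le1/8$. Put $L_i=\exp(\Delta\sum_{k\le i}\xi_k-i\Delta^2/2)$. Then $\mathbb EL_n=1$ and $\mathbb E(L_n-1)^2\le8\Delta^2\,\mathbb En$.*

*Proof.* The first claim is optional stopping. Let $V=\mathbb E(L_n-1)^2<\infty$. Orthogonality of martingale increments gives $V=(e^{\Delta^2}-1)\,\mathbb E\sum_{0\le i<n}L_i^2$. We have $e^{\Delta^2}-1\le2\Delta^2$, $L_i^2\le2+2(L_i-1)^2$, and $\mathbb E(L_{i\wedge n}-1)^2\le V$. Hence
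$$V\le4\Delta^2\mathbb En+4m\Delta^2V\le4\Delta^2\mathbb En+V/2.\qquad∎$$

**Proof of Theorem 4.2.** Fix $\bar x,z$ with $0<p:=r_0(\bar x)/\bar x<r_0(z)/z$, and put
$$G=r_0(z)-pz>0,\qquad\lambda_0=\max\{1,4p/G\},\qquad\Gamma=27\lambda_0.$$
Below, $a>0$ is a small constant depending only on $r_0$. We may assume $T\ge8\Gamma$. Indeed, for smaller $T$ the claim with $\kappa\le1/(8\Gamma)$ follows from $R\ge-3$.

*The instance.* Its parameters are $0<\delta\le a\varepsilon$, an integer $k\le K$, and a rate $\mu$ with $k\mu\le\lambda/4$. Put $g(x)=r_0(x)-(p+\delta)x$. For $a\le G/8$, we have $g(z)\ge3G/4>3\delta$. We specify $F$ through the arrival rates $\lambda F(\{x\})$.

- The good task $z$ has rate $\nu=p/g(z)\le\lambda_0/3$.
- The suspects $x_1,\dots,x_k$ have rate $\mu$ each. They are distinct points with $|r_0(x_j)/x_j-p|\le\delta/2$, which exist by continuity. Thus $\delta/2\le-g(x_j)\le3\delta$.
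- The filler $y$ has the remaining rate $\lambda_y=\lambda-\nu-k\mu\ge\lambda/3$. It is chosen so that $g(y)=\delta/\lambda_y$. Such a point exists because $g(\bar x)<0<\delta/\lambda_y<g(z)$.

Then $\lambda\mathbb Eg(X)_+=p+\delta$, so $c_0=p+\delta$ and $g_0=g$.

*The cost of exploring.* Let $N_j$ count the accepted tasks $x_j$ among the first $\theta$ proposals. Let $N=\sum_jN_j$ and $S=\sum_{n\le\theta}S_n$. In total, at most $T+1\le2T$ tasks are accepted. Write $\mathbb P_0$ for the law under $r_0$. Lemma 2.1 gives
$$\frac\delta2\,\mathbb E_0N+\frac\delta{\lambda_y}\,\mathbb E_0[\text{number of declined fillers}]\le B+3\le2B.$$
By Wald's identity, the expected number of fillers proposed is $\lambda_y\mathbb E_0S$. Therefore
$$\mathbb E_0N\le\frac{4B}\delta,\qquad \mathbb E_0S\le\frac{6T}\lambda+\frac{2B}\delta\le\frac{8W}\delta,\qquad\text{where } W=\max\Big\{B,\frac{\delta T}\lambda\Big\}. \tag{B.1}$$

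*The alternatives.* Let $\Delta=\Gamma\delta$. For $\omega\in\{-1,0,1\}^k$, let $r_\omega(x_j)=r_0(x_j)+\Delta\omega_j$, and $r_\omega=r_0$ elsewhere. For small $a$, we have $|r_\omega-r_0|\le\varepsilon$ and $|r_\omega|\le1$.

Since $\Phi_{r_\omega}(c_0)\ge0$, we always have $c_{r_\omega}\ge c_0$. Let $\Lambda_+=\mu\,\#\{j:\omega_j=1\}$. If $\Lambda_+\ge1/8$, then
$$\Phi_{r_\omega}(c_0+\delta)\ge\nu\big(g(z)-2\delta\big)+\frac{\Delta-5\delta}8-p-2\delta=\delta\Big(\frac{\Gamma-5}8-2-2\nu\Big)\ge0,$$
so $c_{r_\omega}\ge c_0+\delta$. Lemma 2.1 with $f=r_0$ and true reward $r_\omega$ gives
$$R(F,r_\omega)\ge(c_{r_\omega}-c_0)T-3-\Delta\,\mathbb E_\omega\sum_j\omega_jN_j .$$
Hence some $\omega$ has regret at least $\delta T/4-3$, provided we find a prior on $\omega$ with
$$\mathbb P(\Lambda_+\ge1/8)\ge\frac12\qquad\text{and}\qquad\mathbb E\sum_j\omega_jN_j\le\frac T{4\Gamma}. \tag{B.2}$$
Let $\bar\delta=\min\{\rho/T,\varepsilon\}$. In each of three cases, we establish (B.2) with some $\delta\ge a^3\bar\delta$.

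**Case 1: $\bar\delta\le a^{-2}\sqrt{K/T}$.** Take $\delta=a^3\bar\delta\le a\sqrt{K/T}$, $k=K$ and $\mu=1/(4K)$. Let $\omega$ be uniform on $\{-1,1\}^K$. The first part of (B.2) holds by symmetry.

Let $n_j$ be the number of proposals of $x_j$ up to idle time $T$. Let $N_j'\le n_j$ be the part of $N_j$ that comes from these proposals. Only proposal $\theta$ can come later, so $\sum_j\omega_jN_j\le1+\sum_j\omega_jN_j'$.

Condition on the arrival process and on the other signs. Up to idle time $T$, the two values of $\omega_j$ give laws with Kullback–Leibler divergence at most $2\Delta^2n_j$. Pinsker's inequality yields $\mathbb E[\omega_jN_j']\le\Delta\,\mathbb En_j^{3/2}/2$. Since $n_j$ is Poisson with mean $T/(4K)$ and $K\le T$, we have $\mathbb En_j^2\le(T/K)^2$. Thus, for small $a$,
$$\mathbb E\sum_j\omega_jN_j\le1+\frac{\Delta T}2\sqrt{T/K}\le1+\frac{a\Gamma T}2\le\frac T{4\Gamma}.$$

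Outside Case 1, take $\delta=a\bar\delta>a^{-1}\sqrt{K/T}$. Then $\rho>\rho_1$, so $\rho\in\{\rho_2,\rho_3\}$ and $\delta\le a\rho/T\le aK/B$. Together with $B\ge\sqrt T$, this gives
$$K\le\delta^2T,\qquad B\le a\delta T,\qquad B\delta\ge1. \tag{B.3}$$

**Case 2: $\rho=\rho_2$.** Take $k=\min\{K,\lfloor2\lambda\rfloor\}$ and $\mu=1/8$, so that $\delta\le ak/B$. Let $\omega$ be a uniformly chosen coordinate vector $e_j$. Then $\Lambda_+=1/8$.

The divergence between $\mathbb P_0$ and $\mathbb P_{e_j}$ is $\Delta^2\mathbb E_0N_j/2$. By (B.1), its average over $j$ is at most $2\Gamma^2a$. Pinsker's and Jensen's inequalities and (B.3) give
$$\mathbb EN\le\mathbb E_0N+2T\Gamma\sqrt a\le(4a+2\Gamma\sqrt a)T.$$
This proves (B.2) for small $a$.

**Case 3: $\rho=\rho_3$.** The two terms of $\rho_3$ give $B^3\delta^3\le a^3K^2$ and $BT^2\delta^5\le a^5\lambda^2K^2$. Hence
$$BW^2\delta^3\le a^3K^2. \tag{B.4}$$
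Take $k=K$ and
$$m=\Big\lfloor\frac1{8\Delta^2}\Big\rfloor,\qquad s=\frac{8W}{a\delta},\qquad\mu=\frac m{4s},\qquad q=\frac1{2K\mu}.$$
Let the $\omega_j$ be independent, equal to $1$ or $-1$ with probability $q/2$ each, and equal to $0$ otherwise.

We first check that these choices are valid. For small $a$ we have $m\ge1/(16\Delta^2)$, so
$$\frac{a}{512\,\Gamma^2\delta W}\le\mu\le\frac a{256\,\Gamma^2\delta W}.$$
By (B.3), $\delta W\ge\delta^2T/\lambda\ge K/\lambda$. Hence $K\mu\le\lambda/4$. By (B.4),
$$q^2B\delta\le2^{16}\Gamma^4a. \tag{B.5}$$
Since $B\delta\ge1$, this gives $q\le1/2$ for small $a$.

The number of positive $\omega_j$ is binomial with mean $1/(4\mu)\ge64$. By Chebyshev's inequality, it is at least half its mean with probability at least $1/2$. This is the first part of (B.2).

Now consider the event $\mathcal E=\{\max_jN_j\le m,\ N\le\sqrt a\,T\}$. By (B.1) and (B.3), $\mathbb P_0(S>s)\le a$ and $\mathbb P_0(N>\sqrt aT)\le4\sqrt a$. Within idle time $s$, each suspect is proposed a Poisson number of times with mean $m/4$. By (T1), the probability that one of these counts exceeds $m$ is at most $Ke^{-m/2}$. This is at most $a$ for small $a$, because $K\le T$ and $m\ge\ln^2T/(16\Gamma^2a^2)$. Therefore
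$$\mathbb P_0(\mathcal E^c)\le6\sqrt a.$$

Let $\tilde{\mathbb P}$ be the mixture over $\omega$ in which only the first $m$ rewards of each suspect are shifted. It gives $\mathcal E$ the same probability as the true mixture $\mathbb P$. On the history up to $\theta$,
$$\frac{d\tilde{\mathbb P}}{d\mathbb P_0}=\prod_{j=1}^K\big(1+q(\bar L_j-1)\big),\qquad\bar L_j=\frac{L_j^++L_j^-}2,$$
where $L_j^\pm$ is the likelihood ratio for a shift $\pm\Delta$ of the first $N_j\wedge m$ rewards of $x_j$.

Generate the successive noises of each duration in advance. Reveal the arrivals, the policy's randomness and the noises of all durations other than $x_j$. Then reveal the noises of $x_j$ one at a time. In this filtration $N_j\wedge m$ is a stopping time. Lemma B.1 and convexity give
$$\mathbb E_0\bar L_j=1,\qquad\mathbb E_0(\bar L_j-1)^2\le8\Delta^2\mathbb E_0N_j.$$
Since $-\ln(1+u)\le-u+u^2$ for $u\ge-1/2$, (B.1) and (B.5) yield
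$$\mathrm{KL}(\mathbb P_0,\tilde{\mathbb P})\le8q^2\Delta^2\,\mathbb E_0N\le32\,\Gamma^2q^2B\delta\le2^{21}\Gamma^6a.$$
By Pinsker's inequality, $\mathbb P(\mathcal E^c)\le(6+2^{10}\Gamma^3)\sqrt a$. So $\mathbb EN\le\sqrt aT+2T\,\mathbb P(\mathcal E^c)\le T/(4\Gamma)$ for small $a$. This proves (B.2).

*The announcement (4.1).* Take $p=1/16$ and $z=2$, so that $G=1/4$ and $\lambda_0=1$. Take $x_j=1+(j-\frac12)/(2k)$, and use the perturbation
$$r_\omega(x)-r_0(x)=\Delta\sum_j\omega_j\big(1-4k|x-x_j|\big)_+.$$
It is bounded by $\varepsilon$ and is $4K\varepsilon$-Lipschitz. It vanishes at $y$ and $z$, which both exceed $3/2$. Nothing changes on the support of $F$, so the proof applies as written. ∎

## C Proofs of Section 5

Call *free run* the execution of step 1 of Algorithm 2 in which alarms are ignored. It agrees with the true run until the first alarm. Its decisions depend only on the arrivals and the random lists. Conditionally on these, the statistics $Z_j$ of any audit are therefore independent Gaussians of variance one.

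There are at most $\ell$ epochs. Every audit has $t\le T$, and each epoch has at most $\ell/2$ levels $\Delta$. Since $\sqrt T\le B\le\sqrt{KT}\le\rho$, every audit satisfies
$$t\ge Q\ge\ell^4B,\qquad\Delta\ge\eta\ge\ell^4\rho/T,\qquad B\Delta\ge\ell^4\sqrt K,\qquad\varepsilon\le\eta/2. \tag{C.1}$$

Let $\mathcal G$ be the event that (3.1) holds for $r_0$ and for $r$, and that every random list has at most $2D+\ell$ bins. The jumps $J$ of $M_f$ lie in $[0,1]$ and satisfy $\lambda\mathbb EJ^2\le c_f\le1$. Hence $\exp(\pm M_f(s)/\sqrt T-s/T)$ are supermartingales. The maximal inequality and (T1) give $\mathbb P(\mathcal G^c)\le(4e+\ell^2)e^{-\ell}$.

On $\mathcal G$, Proposition 3.1 gives
$$c_0-\eta/2\le c_0-3b_0/t\le\hat c\le c_0. \tag{C.2}$$

**Lemma C.1 (cost).** *On $\mathcal G$, epoch $t$ lasts at most $5\ell t$ and has $\operatorname{Def}(c_0,r_0)=O(\ell^3B)$, even if it is interrupted.*

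*Proof.* An audit watches at most $3D+\ell\le2\ell D$ bins. We have $D\le2B\Delta$ and $m\le65\ell/\Delta^2$. So it accepts at most $260\ell^2B/\Delta$ non-routine tasks. By (C.1), these take time at most $520\ell^2Bt/Q\le t$. Each is eligible, so it has $c_0x-r_0(x)\le2\Delta+\eta\le3\Delta$.

The routine deficit has no upward jumps, because $c\ge\hat c$. It is therefore at most $3\ell B$. Also $\tau\le3t$. So the audit lasts at most $4t$, and
$$\operatorname{Def}(c_0,r_0)\le3\ell B+(c_0-\hat c)\tau+780\ell^2B\le800\ell^2B.$$
Sum over at most $\ell$ audits and add the bounds of Proposition 3.1. ∎

**Lemma C.2 (detection).** *Fix an epoch $t\le T$ with $c^*-c_0\ge2\eta$. The probability that $\mathcal G$ holds and the free run completes this epoch without an audit raising an alarm is $O(e^{-\ell})$.*

*Proof.* Condition on the history when $\hat c$ is computed, and assume (C.2). Put $c_1=\hat c+\eta$. Then $c_1-c_0\ge\eta/2$ and $c^*-c_1\ge\eta$. Below, "with high probability" means outside an event of probability $O(e^{-\ell})$.

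*Step 1: the rate of unannounced reward.* Let $\varphi=-\Phi_{r_0}(c_1)$. Since $\Phi_{r_0}(c_0)=0$ and $c_1>c_0$,
$$\varphi=w+(c_1-c_0)u\ge\eta/2, \tag{C.3}$$
where
$$w=\lambda\mathbb E\big[g_0(X)_+\mathbf 1\{r_0(X)\le c_1X\}\big],\qquad u=1+\lambda\mathbb E\big[X\mathbf 1\{r_0(X)>c_1X\}\big].$$
Since $\Phi_r(c^*)=0$ and $c^*\ge c_1$, we also have
$$\varphi\le\lambda\mathbb E\big[(r(X)-c^*X)_+-(r_0(X)-c_1X)_+\big].$$
Where the integrand is positive, $r(x)>c^*x$ and the integrand is at most $h(x)-\eta$. In particular $h(x)\in(\eta,2]$ there. Hence, for one of the at most $\ell/2$ levels $\Delta$, the set
$$H=\{x:\ r(x)>c^*x,\ \Delta\le h(x)<2\Delta\}$$
satisfies $\Delta\lambda F(H)\ge\varphi/\ell$. Fix this level.

Every task in $H$ is eligible, because $r_0(x)>c^*x-2\Delta$. Call a bin *marked* if it meets $H$. By (5.1) and (C.1), $h\ge\Delta/2$ throughout a marked bin. Let $\mu_j$ be the arrival rate of eligible tasks in marked bin $j$, and let $\Lambda=\sum_j\mu_j$. Then
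$$\Lambda\Delta\ge\varphi/\ell\ge\eta/(2\ell). \tag{C.4}$$

*Step 2: one audit waits long enough.* Let $W'=\max\{B,\rho/\lambda\}$. We choose one of the two audits at level $\Delta$, and an idle time $s$. From the start of that audit, the arrivals form a fresh Poisson process.

If $W'=B$, choose the price $c_1$ and $s=B/\varphi$. By (C.3), $ws\le B$ and $us\le2B/\eta\le2t/\ell^4$. Up to idle time $s$, (T1) gives with high probability
$$\tau\le2us+2\ell<t,\qquad\sum_{\text{non-routine proposals}}g_0(X_n)_+\le2B+\ell<\ell B.$$
Since $\hat c\le c_0$, the routine deficit is at most the last sum minus the increment of $M_{r_0}$. On $\mathcal G$ it stays below $\ell B+2\ell\sqrt T\le3\ell B$.

Otherwise, choose the price $\hat c$ and $s=t/(\ell\lambda)$. Up to idle time $s$, the mean of $\tau$ is at most $3\lambda s$. So $\tau\le6t/\ell+2\ell<t$ with high probability. As in the proof of Proposition 3.1, $\hat c\le c_0$ implies that the routine deficit is at most $2\ell\sqrt T<3\ell B$ on $\mathcal G$.

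In both cases, we may assume that the chosen audit, if completed, has idle time at least $s$. In both cases (C.4) also gives $s\Lambda\Delta\ge W'/\ell$.

The inequality $\rho\ge\rho_3$ implies $W'^2B\rho^3\ge K^2T^3$. By (C.1), both $(W'\Delta)^2B\Delta$ and $(W'\Delta)^2K$ are then at least $\ell^8K^2$. Since $D\ge\min\{K,B\Delta\}$,
$$s\Lambda\Delta^2\ge W'\Delta/\ell\ge\ell^3K/\sqrt D. \tag{C.5}$$

Call a marked bin *frequent* if $\mu_js\ge8m$, and *rare* otherwise. One of the two kinds has total rate at least $\Lambda/2$.

*Step 3: frequent bins.* Suppose the frequent bins have total rate at least $\Lambda/2$. Consider the first eligible proposal in a frequent bin. It comes before idle time $s/2$, except with probability $e^{-4m}\le e^{-\ell}$.

If $D=K$, its bin is watched. If $D<K$, then $\rho\ge\rho_2$ gives
$$K>B\Delta\ge B\eta\ge\ell^4\min(K,\lambda),$$
so $B\eta\ge\ell^4\lambda$. By (C.4), $D\Lambda/(2\lambda)\ge B\eta/(4\ell\lambda)\ge\ell$. The proposal is therefore among the first $D$ of the audit, except with probability $(1-\Lambda/(2\lambda))^D\le e^{-\ell}$. Again its bin is watched.

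Between idle times $s/2$ and $s$, this bin receives a Poisson number of eligible proposals with mean at least $4m$. By (T1), it collects $m$ records with high probability. Its statistic then has mean at least $\sqrt m\,\Delta/2\ge4\sqrt\ell$. So the first test in (5.2) raises an alarm with high probability.

*Step 4: rare bins.* Suppose the rare bins have total rate at least $\Lambda/2$. Let $P_j$ count the eligible proposals in rare bin $j$ up to idle time $s$. It dominates a Poisson variable $P$ with mean $\mu_js/8\le m$. Since $\min(m,P)\ge P-P^2/(4m)$, we get $\mathbb E\min(m,P_j)\ge\mu_js/16$.

The number of records in marked bins is at least
$$Z=\sum_{j\text{ rare}}\mathbf 1\{j\text{ is on the random list}\}\min(m,P_j).$$
This is a sum of independent variables in $[0,m]$, with mean at least $Ds\Lambda/(32K)$. Let $\zeta$ be the squared norm of the conditional mean of $(Z_j)$. By (T1) and (C.5), with high probability,
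$$\zeta\ge\frac{\Delta^2Z}4\ge\frac{\ell^3\sqrt D}{256}-17\ell^2>24\ell\sqrt D,$$
where the last step uses $\ell\ge5000$. On $\mathcal G$ we have $d\le2\ell D$, so $\zeta>8\sqrt{d\ell}+12\ell$.

Finally, $2\sqrt{(d+2\zeta)\ell}\le2\sqrt{d\ell}+\zeta/2+4\ell$. By (T2), with high probability,
$$\sum_jZ_j^2\ge d+\zeta/2-2\sqrt{d\ell}-4\ell>d+2\sqrt{d\ell}+2\ell .$$
So the second test in (5.2) raises an alarm. ∎

**Proof of Theorem 5.1.** We work on $\mathcal G$ and on two further events:

1. The sum of the first $n$ observed noises is at most $\ell\sqrt T$ in absolute value, for all $n\le T$.
2. In each bin, the mean of the first $k$ noises after the alarm is at most $\sqrt{2\ell/k}$ in absolute value, for all $k\le T$.

By Gaussian tail bounds, these fail with probability $O(T^2e^{-\ell})$. The deficit of the whole run is always $O(T)$. So these exceptional events, and those discarded below, contribute $O(1)$ to the regret.

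Let $I$ be the part of the run before the first alarm, or the whole run if there is none. By Lemma C.1,
$$\operatorname{Def}_I(c_0,r_0)=O(\ell^4B).$$

*Correct announcement.* If $r=r_0$, event 1 prevents the alarm on the sum of residuals. By (T2) and a Gaussian tail bound, each audit raises an alarm with probability at most $(2K+1)e^{-\ell}$. Outside these events $I$ is the whole run, which proves the first bound.

*Arbitrary reward, before the alarm.* Put $\delta=c^*-c_0\le1$. Then
$$\operatorname{Def}_I(c^*,r)=\operatorname{Def}_I(c_0,r_0)+\delta|I|-\sum_{n\text{ accepted in }I}h(X_n).$$
Before the last task of $I$, the sum of residuals is at least $-\ell\sqrt T$. By event 1, $-\sum h(X_n)\le2\ell\sqrt T+2$.

If $\delta\le4Q/T$, then $\delta|I|\le8Q$. Otherwise, let $t$ be the power of two in $[2Q/\delta,4Q/\delta)$. Then $t\le T$ and $\delta\ge2\eta$. By Lemma C.2, we may assume that $I$ ends no later than epoch $t$. Lemma C.1 then gives $|I|\le10\ell t$, so $\delta|I|\le40\ell Q$. In both cases, $\operatorname{Def}_I(c^*,r)=O(\ell Q)$.

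*Arbitrary reward, after the alarm.* By (5.1) and event 2, the estimate (5.3) satisfies
$$0\le\tilde f_n-r(X_n)\le2\varepsilon+2\sqrt{2\ell/k}.$$
For a bin with no new residual, this difference lies in $[0,2]$. By Cauchy–Schwarz, its sum over the accepted tasks is at most
$$2K+2\varepsilon T+4\sqrt{2\ell KT}\le b_1/2.$$
Proposition 3.1 with $f=r$ bounds the remaining deficit by $30\ell b_1$. The regret is therefore $O(\ell Q+\ell b_1)=O(\ell^5(\rho+\varepsilon T))$. ∎

## D Proofs of Section 6

**Proof of Corollary 6.1.** View $\rho$ as a continuous increasing function of a real variable $K$. Since $\rho(1)=\sqrt T$ and $\rho(T)\ge T$, there is a unique $K^*\in[1,T]$ with $\rho(K^*)=T(K^*)^{-\beta}$.

The height at which a non-decreasing function crosses $K\mapsto TK^{-\beta}$ commutes with maxima and minima. Solving for each of the five monomials in $\rho$ gives $\rho(K^*)=\rho_\beta$. With $K=\lceil K^*\rceil$, both $\rho(K)$ and $TK^{-\beta}$ are within a factor of two of $\rho_\beta$.

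For the upper bound, apply Theorem 5.1 with $K$ intervals of equal length and $\varepsilon=K^{-\beta}$.

For the lower bound, apply Theorem 4.2 to (4.1) with $\varepsilon=K^{-\beta}/(4\ln T)$. The resulting error belongs to the class, because
$$|h(x)-h(x')|\le2\varepsilon\min\{1,2K|x-x'|\}\le4\varepsilon K^\beta|x-x'|^\beta\le|x-x'|^\beta.\qquad∎$$
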